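# Feasible directions without Slater's condition for infinitely many convex polynomial or analytic constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** We extend the convergence and rate theorems of [1] so that two kinds of convex constraints need no strictly feasible point. These are arbitrary families of polynomials of bounded degree and, if the initial level set is bounded, compact analytic families. Each such constraint enters the direction problem through a sequence of convex quadratic inequalities.

If the objective and all constraints form such a family and the level set is bounded, the method converges geometrically, with neither Slater's condition nor strong convexity. For polynomials of degree at most $p$ in $n$ variables, and a step bound no smaller than the diameter of the level set, the ratio is $1-c_p\,n^{-(p-2)/(2p-2)}$. It depends neither on the coefficients nor on the number of constraints. The exponent is exact for a single step of the method.

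## 1. Problem statement and construction of approximants

We study the problem

$$\text{(P)}\qquad \min\{F(x)\mid x\in C,\ f_t(x)\le 0\ \ \forall t\in T\},$$

with $C\subset\mathbb R^n$ closed and convex. Write $S$ for the feasible set. Fix $x^0\in S$ and a step bound $\beta>0$, and put

$$S_0=\{x\in S\mid F(x)\le F(x^0)\},\qquad D=\{(x,\xi)\in S_0\times C\mid |\xi-x|\le\beta\}.$$

The method of [1] obtains its directions from approximants $\Phi(x,\xi)$ and $\varphi_t(x,\xi)$ of $F(\xi)$ and $f_t(\xi)$. By theorem 2 of [1], its cluster points satisfy a condition of Fritz John type. For convex problems with a Slater point, theorem 3 of [1] gives the error $O(1/k)$, and geometric convergence under strong convexity hypotheses.

Without a Slater point the method can fail. Take $C=\mathbb R^2$, $F=x_1+x_2$ and $f_t=(x_1^2+tx_2^2)^2-t^2$ for $0\le t\le1$. Then $S=\{0\}\times[-1,1]$, and $f_0$ and its gradient vanish on $S$. Every feasible point is a Fritz John point, and the iteration may stay at $x^0$. We shall remove this difficulty for the following functions.

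Let $p\ge2$ and $\kappa\ge1$. A convex $C^2$ function $h$ on $\mathbb R^n$ has *type* $(p,\kappa)$ if, for all $y,a,b\in\mathbb R^n$ and $u,v\in\mathbb R$,

$$\nabla^2h(y+ua+vb)\preceq\kappa\max\{1,|u|,|v|\}^{p-2}\int_0^1\!\!\int_0^1\nabla^2h(y+\theta a+\theta sb)\,ds\,d\theta. \tag{1}$$

Every convex polynomial of degree at most $p$ has such a type, with $\kappa$ depending only on $p$. Indeed, $q(u,v)=w^T\nabla^2h(y+ua+vb)w$ is a nonnegative polynomial of degree at most $p-2$, and $\iint|q(\theta,\theta s)|\,ds\,d\theta$ is a norm on the polynomials of that degree. A one-variable estimate of this kind is used in [2].

By homogeneity and compactness, $|a^Tx+b|^p$ also has a type $(p,\kappa)$ with $\kappa$ depending only on $p$. Sums of functions of type $(p,\kappa)$ have the same type.

We say that a family of functions is of *finite type* in either of two cases.

- **Case I.** All members have one type $(p,\kappa)$. The index set is arbitrary.
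- **Case II.** $S_0$ is bounded, and the members $h_t$ are indexed by a compact subset $T_*$ of a Euclidean space. They are convex on an open convex set $U\supset C$, and $(t,x)\mapsto h_t(x)$ is real analytic near $T_*\times U$.

Throughout we assume:

> **(A1)** $T$ is the disjoint union of $T_0$ and $T_1$, either of which may be empty. The family $\{f_t\}_{t\in T_0}$ is of finite type. $T_1$ is a compact metric space, $F$ is continuous on $C$, and $f_t(x)$ is continuous on $T_1\times C$.

Put

$$C_0=\{x\in C\mid f_t(x)\le0\ \ \forall t\in T_0\},\qquad \gamma=\frac{p-2}{2p-2}<\frac12 .$$

For the rest of this section, $h$ belongs to a family of finite type, $x\in S_0$, and

$$r(d)=h(x+d)-h(x)-\nabla h(x)^Td .$$

The function $r$ is convex and nonnegative. All constants are uniform in $h$ and $x$.

**Lemma 1:** There are $\kappa_0\ge1$ and $\beta_0\in(0,\beta]$ such that

$$\nabla^2h(y+ua)\preceq\kappa_0\int_0^1\nabla^2h(y+\theta a)\,d\theta \tag{2}$$

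whenever $|y-x|\le\beta_0$, $|a|\le\beta_0$ and $|u|\le8$. In case I we take $\kappa_0=8^{p-2}\kappa$ and $\beta_0=\beta$, and (2) holds for all $y$ and $a$.

**Proof:** In case I put $b=0$ in (1).

In case II we use a standard finiteness argument for analytic families (compare [3]). Let $W\subset U$ be a compact neighbourhood of $S_0$. Let $Z$ be the compact set of all $z=(t,y,v,w)$ with $t\in T_*$, $y\in W$ and $|v|=|w|=1$. Near a point $(z_0,0)$ with $z_0\in Z$, expand

$$g(z,s)=w^T\nabla^2h_t(y+sv)w=\sum_i a_i(z)s^i .$$

The local ring of analytic germs at $(z_0,0)$ is Noetherian. Hence the ideal $\mathfrak a$ generated by all the $a_i$ is generated by some $a_0,\dots,a_\nu$. Write

$$g=\sum_{i\le\nu}a_is^i+s^{\nu+1}g_1 .$$

Then $g_1\in\mathfrak a+(s^k)$ for every $k$, so $g_1\in\mathfrak a$ by Krull's intersection theorem. Thus $|g_1|\le c\max_{i\le\nu}|a_i(z)|$ near $(z_0,0)$.

For small $\ell\in(0,1]$ put $\pi(u)=\sum_{i\le\nu}a_i(z)\ell^iu^i$, and let $\|\pi\|$ be the largest modulus of its coefficients. Then

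$$|g(z,\ell u)-\pi(u)|\le 8^{\nu+1}c\,\ell\,\|\pi\|\qquad(|u|\le8).$$

The norms $\|\pi\|$, $\int_0^1|\pi|$ and $\max_{|u|\le8}|\pi|$ are equivalent. So for $z$ near $z_0$ and all small $\ell$,

$$\max_{|u|\le8}|g(z,\ell u)|\le\kappa_0\int_0^1|g(z,\ell\theta)|\,d\theta .$$

Finitely many such neighbourhoods cover $Z$, and $g\ge0$ for $z\in Z$. This gives (2) for small $\beta_0$. We also take $\beta_0$ so small that the closed $9\beta_0$-neighbourhood of $S_0$ lies in $W$. q.e.d.

**Lemma 2:** For $|a|,|w|\le\beta_0$, and in case I for all $a$ and $w$,

$$r(sa)\le2\kappa_0s^2r(a)\qquad(|s|\le4), \tag{3}$$

$$a^T\nabla^2h(x+w)a\le20\kappa_0^2\,\bigl(r(w)+r(a)\bigr). \tag{4}$$

In case I, moreover, $r(sa)\le2\kappa_0s^pr(a)$ for all $s\ge1$.

**Proof:** Put $e=a/2$. By convexity,

$$\int_0^1e^T\nabla^2h(x+\theta e)e\,d\theta=\nabla r(e)^Te\le r(a).$$

By (2), the second derivative of $u\mapsto r(ue)$ is at most $\kappa_0r(a)$ for $|u|\le8$. Integrating twice up to $u=2s$ gives (3). In case I with $s\ge1$, (1) bounds that derivative on $[0,2s]$ by $\kappa(2s)^{p-2}r(a)$. This gives the last assertion.

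Now use (2) with $y=x+w$ and $u=0$, and then convexity twice:

$$\begin{aligned}a^T\nabla^2h(x+w)a&\le\kappa_0\,a^T\bigl(\nabla r(w+a)-\nabla r(w)\bigr)\\&\le\kappa_0\bigl(r(w+2a)+r(w-a)\bigr)\\&\le\kappa_0\bigl(r(2w)+\tfrac12r(4a)+\tfrac12r(-2a)\bigr).\end{aligned}$$

With (3) this yields (4). q.e.d.

For a positive definite matrix $P$ we define an averaged Hessian $B(P)$.

- In case I, $B(P)=\int_0^1\mathbb E\,\nabla^2h(x+\theta\zeta)\,d\theta$, where $\zeta\sim N(0,P^{-1})$. By (1) the Hessian grows at most polynomially, so the mean exists.
- In case II, for $P\succeq\beta_0^{-2}I$, $B(P)$ is the mean of $\nabla^2h(x+w)$ over the ellipsoid $w^TPw\le1$.

Starting with $P_0=\beta_0^{-2}I$, let

$$B_j=B(P_j),\qquad\Delta_j=2^{-j}(1+\beta_0^2\operatorname{tr}B_0),\qquad P_{j+1}=P_0+\tfrac12P_j+B_j/\Delta_j. \tag{5}$$

The recursion is modelled on Lewis ellipsoids [4] and on the fixed point equation of Gaussian variational approximation [5]. The use of one ellipsoid for each dyadic level is taken from [6], which treats sums of functions of one linear form.

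**Lemma 3:** There are constants $K\ge1$ and $A\ge\beta/\beta_0$ such that, for all $j\ge0$,

$$r(d)\le K\,d^TB_jd\qquad\text{if } d^TP_jd\le1, \tag{6}$$

$$d^TB_jd\le A^2\Delta_j+A\,r(d)\qquad\text{if }(x,x+d)\in D. \tag{7}$$

In case I we may take $K=3\kappa$ and $A=40\kappa\kappa_0^3n^\gamma$, and $r(d)=0$ implies $d^TB_jd=0$.

**Proof:** *Case I.* We first show that

$$\mathbb E\,r(\eta)\le\frac\kappa2\operatorname{tr}\bigl(\Sigma B(P)\bigr)\qquad\text{if }\eta\sim N(0,\Sigma),\ \ 0\preceq\Sigma\preceq P^{-1}. \tag{8}$$

Write $\zeta=\zeta'+\eta$ with $\zeta'$ Gaussian and independent of $\eta$. Then $\mathbb E\,\eta^T\nabla h(x+\theta\zeta')=0$, and Gaussian integration by parts gives

$$\theta\operatorname{tr}\bigl(\Sigma\,\mathbb E\nabla^2h(x+\theta\zeta)\bigr)=\mathbb E\,\eta^T\bigl(\nabla h(x+\theta\zeta'+\theta\eta)-\nabla h(x+\theta\zeta')\bigr).$$

Dividing by $\theta$ and integrating, we get

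$$\operatorname{tr}\bigl(\Sigma B(P)\bigr)=\mathbb E\int_0^1\!\!\int_0^1\eta^T\nabla^2h(x+\theta\zeta'+\theta s\eta)\,\eta\,ds\,d\theta .$$

On the other hand, $r(\eta)=\int_0^1(1-v)\,\eta^T\nabla^2h(x+v\eta)\eta\,dv$. So (8) follows from (1) with $y=x$, $a=\zeta'$, $b=\eta$ and $u=0$.

If $d^TP_jd\le1$, then $dd^T\preceq P_j^{-1}$. Apply (8) to $\eta=zd$ with $z$ standard normal. We have $r(zd)\ge z\,r(d)$ for $z\ge1$, and $\mathbb E[z;\,z\ge1]=(2\pi e)^{-1/2}>1/6$. This proves (6) with $K=3\kappa$.

Let $\zeta_j\sim N(0,P_j^{-1})$. By (8), $\mathbb E\,r(\zeta_0)\le\kappa\Delta_0/2$. By (5),

$$\tfrac12P_{j+1}^{-1}\preceq P_j^{-1},\qquad B_j\preceq\Delta_jP_{j+1}.$$

Hence (3) and (8) give

$$\mathbb E\,r(\zeta_{j+1})\le4\kappa_0\,\mathbb E\,r(\zeta_{j+1}/\sqrt2)\le\kappa\kappa_0\operatorname{tr}(P_{j+1}^{-1}B_j)\le\kappa\kappa_0n\Delta_j .$$

So $\mathbb E\,r(\zeta_j)\le2\kappa\kappa_0n\Delta_j$ for every $j$.

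In (4) take $w=\theta\zeta_j$ and $a=sd$ with $s\ge1$, and average. Since $r(\theta\zeta_j)\le r(\zeta_j)$, lemma 2 gives

$$d^TB_jd\le40\kappa\kappa_0^3\bigl(ns^{-2}\Delta_j+s^{p-2}r(d)\bigr). \tag{9}$$

For $s=n^{1/(2p-2)}$ we have $s^{p-2}=n^\gamma$ and $ns^{-2}=n^{2\gamma}$, which proves (7). If $r(d)=0$, let $s\to\infty$ in (9).

*Case II.* Let $\mathcal E_j=\{w\mid w^TP_jw\le1\}$. This set lies in the ball of radius $\beta_0$. For $w,z\in\mathcal E_j$, apply (2) with $y=x+(w+z)/2$, $a=(z-w)/2$ and $u=-1$:

$$\nabla^2h(x+w)\preceq\kappa_0\int_0^1\nabla^2h\Bigl(x+\tfrac{1-\theta}2w+\tfrac{1+\theta}2z\Bigr)d\theta .$$

Average over $z\in\mathcal E_j$. For each $\theta$, the argument on the right is uniformly distributed on a subset of $x+\mathcal E_j$ of relative volume at least $2^{-n}$. Hence $\nabla^2h\preceq KB_j$ on $x+\mathcal E_j$ with $K=2^n\kappa_0$, and (6) follows.

In particular $r\le K\Delta_0$ on $\mathcal E_0$. If $w\in\mathcal E_{j+1}$, then $w/\sqrt2\in\mathcal E_j$ and $w^TB_jw\le\Delta_j$. By (3) and (6), $r(w)\le4\kappa_0K\Delta_{j+1}$.

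Finally, average (4) over $w\in\mathcal E_j$ with $a=(\beta_0/\beta)d$. Since $r(a)\le r(d)$, we obtain (7) with $A=80\kappa_0^3K\beta^2/\beta_0^2$. q.e.d.

With $d=\xi-x$, define the convex quadratic functions

$$\psi_j(d)=\frac{\Delta_j}{2A}\bigl(d^TP_{j+1}d-4A^2\bigr).$$

Our approximant of $h$, and its truncation at level $J$, are

$$h^\infty(x,\xi)=h(x)+\nabla h(x)^Td+\sup_{j\ge0}\psi_j(d),$$

$$h^J(x,\xi)=h(x)+\nabla h(x)^Td+\max\Bigl\{\psi_0(d),\dots,\psi_{J-1}(d),\ \frac{d^TB_Jd}{4A}\Bigr\}.$$

Both are convex and lower semicontinuous in $\xi$, and both equal $h(x)$ at $\xi=x$. Put $\Delta_\infty=0$ and

$$\vartheta=\frac1{4KA}.$$

In case I this is $c\,n^{-\gamma}$, where $c>0$ depends only on $p$ and $\kappa$.

The next theorem provides two-sided estimates of the kind used in iterative refinement for $\ell_p$-regression [7].

**Theorem 1:** Let $h$ belong to a family of finite type, and let $J\in\{0,1,\dots,\infty\}$. For all $(x,\xi)\in D$,

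$$h^J(x,\xi)\le h(\xi)+A\Delta_J, \tag{10}$$

$$h\bigl(x+\lambda(\xi-x)\bigr)\le(1-\lambda)h(x)+\lambda h^J(x,\xi)\qquad(0\le\lambda\le\vartheta). \tag{11}$$

**Proof:** Put $q_j=d^TP_jd$, so that $q_0\le A^2$. By (5) and (7),

$$q_{j+1}\le\tfrac12q_j+2A^2+A\,r(d)/\Delta_j .$$

Induction gives $q_j\le4A^2+A\,r(d)/\Delta_j$. Hence $\psi_j(d)\le r(d)$ for all $j$. Together with (7) for the last piece, this proves (10).

For (11), note that $q_j\le8A^2$ implies $\lambda^2q_j\le1$. For such $j$, (6) and (5) give

$$r(\lambda d)\le K\lambda^2d^TB_jd\le\lambda\,\frac{d^TB_jd}{4A}\le\lambda\,\frac{\Delta_jq_{j+1}}{4A}.$$

There are three possibilities.

- Some $j<J$ has $q_{j+1}>8A^2$. For the least such $j$ the last estimate applies, and its right side is at most $\lambda\psi_j(d)$.
- There is no such $j$, and $J$ is finite. Then the estimate applies with $j=J$ and gives $r(\lambda d)\le\lambda\,d^TB_Jd/(4A)$.
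- There is no such $j$, and $J=\infty$. Letting $j\to\infty$ gives $r(\lambda d)=0$, while $\sup_j\psi_j(d)\ge0$.

Each of them yields (11). q.e.d.

For a polynomial the matrices in (5) are explicit. With $\mathcal L=\sum_{a,b}(P^{-1})_{ab}\partial_a\partial_b$,

$$B(P)=\sum_{0\le i\le(p-2)/2}\frac{\mathcal L^i\nabla^2h(x)}{2^i\,i!\,(2i+1)} .$$

For fixed degree $p\ge4$, one level therefore costs $O(n^p)$ arithmetic operations. This is the order of a single evaluation of a dense polynomial.

## 2. Iterative scheme and convergence

For $x\in S_0$ let

$$Q(x)=\{\xi\in C\mid|\xi-x|\le\beta,\ \ f_t^\infty(x,\xi)\le0\ \ \forall t\in T_0\}.$$

This set is compact and convex, and it contains $x$. By theorem 1,

$$\{\xi\in C_0\mid|\xi-x|\le\beta\}\subset Q(x),\qquad x+\vartheta\,(Q(x)-x)\subset C_0. \tag{12}$$

If $T_0$ is empty we take $\vartheta=1$.

For $F$, and for $f_t$ with $t\in T_1$, we allow any approximants $\Phi$ and $\varphi_t$ on $D$ that are lower semicontinuous in $\xi$. Fix $\alpha>0$. Given $x^k\in S_0$, put

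$$T^k=\{t\in T_1\mid f_t(x^k)\ge-\alpha\},$$

$$H^k(\xi)=\sup\{\Phi(x^k,\xi)-F(x^k),\ \ \varphi_t(x^k,\xi)\ (t\in T^k)\}.$$

Choose $\xi^k$, and then $x^{k+1}$, as solutions of

$$\tau^k=\min\{H^k(\xi)\mid\xi\in Q(x^k)\}, \tag{13}$$

$$\min\{F(x)\mid x\in[x^k,\xi^k]\cap S\}. \tag{14}$$

Both minima are attained, and $x^{k+1}\in S_0$. For $T_0=\emptyset$ this is the method of [1]. The approximants with $t\in T_0$ are only required to be nonpositive, as in the moving balls method [8].

At a cluster point $\hat x$ we require what is required in [1]:

> **(A2)** $\Phi$ is continuous on $D$, and $\varphi_t(x,\xi)$ is continuous on $T_1\times D$. The functions $\Phi(\hat x,\cdot)$ and $\varphi_t(\hat x,\cdot)$ are convex. They agree with $F$ and $f_t$ at $\hat x$, and differ from them by $o(|\xi-\hat x|)$, uniformly in $t\in T_1$.

**Theorem 2:** Assume (A1), and let (A2) hold at a cluster point $\hat x$ of $\{x^k\}$. Put $\hat T=\{t\in T_1\mid f_t(\hat x)=0\}$. Then no $\xi$ satisfies

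$$\xi\in C_0,\quad|\xi-\hat x|\le\beta,\quad\Phi(\hat x,\xi)<F(\hat x),\quad\varphi_t(\hat x,\xi)<0\ \ \forall t\in\hat T. \tag{15}$$

**Proof:** We follow [1]. Because of (12), no continuity of $Q$ is needed. We have $\hat x\in S_0$, and $F(x^k)\ge F(\hat x)$ for all $k$ by monotonicity. The function

$$H(x,\xi)=\max\{\Phi(x,\xi)-F(x),\ \ \varphi_t(x,\xi)\ (t\in T_1)\}$$

is continuous on $D$.

Suppose $(\hat x,\xi)\in D$ satisfies the strict inequalities in (15). We claim that, for some $\eta>0$ and all small $\lambda>0$,

$$H\bigl(\hat x,\hat x+\lambda(\xi-\hat x)\bigr)\le-\eta\lambda. \tag{16}$$

The set of $t$ with $\varphi_t(\hat x,\xi)\ge0$ is compact and misses $\hat T$, so $f_t(\hat x)$ is bounded away from zero on it. For one small $\lambda$, therefore, $(1-\lambda)f_t(\hat x)+\lambda\varphi_t(\hat x,\xi)<0$ for all $t\in T_1$. For that $\lambda$ the left side of (16) is negative. The claim follows because $H(\hat x,\cdot)$ is convex and vanishes at $\hat x$.

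Now suppose (15) is solvable. By (16) there is $\bar\xi\in C_0$ with $|\bar\xi-\hat x|<\beta$ and $H(\hat x,\bar\xi)<0$. Pass to a subsequence with $x^k\to\hat x$ and $\xi^k\to\hat\xi$. By (12), eventually $\bar\xi\in Q(x^k)$, so

$$\limsup\tau^k\le H(\hat x,\bar\xi)<0 .$$

Each $t\in\hat T$ eventually lies in $T^k$. Hence $\hat\xi$ satisfies the strict inequalities in (15).

By (16) and (A2), there is $\lambda\in(0,\vartheta]$ for which $y=\hat x+\lambda(\hat\xi-\hat x)$ satisfies $F(y)<F(\hat x)$ and $f_t(y)<0$ on $T_1$. The points $y^k=x^k+\lambda(\xi^k-x^k)$ tend to $y$, and they lie in $C_0$ by (12). So eventually $y^k\in S$ and

$$F(x^{k+1})\le F(y^k)<F(\hat x),$$

a contradiction. q.e.d.

For $T_0=\emptyset$ this is theorem 2 of [1]; by convexity, the bound $|\xi-\hat x|\le\beta$ in (15) is immaterial. The gain is that (15) contains no strict inequality for $t\in T_0$. For instance, let $T_1=\emptyset$, let $F$ be any $C^1$ function, and let $\Phi$ be its linearization. Then every cluster point satisfies $\nabla F(\hat x)^T(\xi-\hat x)\ge0$ for all $\xi\in S$.

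## 3. Rate of convergence

We keep (A1) and replace (A2) by:

> **(A3)** $F$ and all $f_t$ are convex on $C$, and $S_0$ is bounded. There is $\tilde x\in C_0$ with $f_t(\tilde x)<0$ for all $t\in T_1$.

The last requirement is void if $T_1=\emptyset$. Let $\hat F$ be the optimal value, $\hat S$ the set of solutions, and $\delta^k=F(x^k)-\hat F$.

**Lemma 4:** Suppose there are $\mu\ge0$ and $m>0$ such that

$$\Phi(x,\xi)\le F(\xi)+\mu|\xi-x|^2,\quad\varphi_t(x,\xi)\le f_t(\xi)+\mu|\xi-x|^2\qquad\text{on } D\ \ (t\in T_1), \tag{17}$$

$$m\mu\operatorname{dist}(x,\hat S)^2\le F(x)-\hat F\qquad\text{on }S_0. \tag{18}$$

Then $\tau^k\le-\rho_1\delta^k$ for some $\rho_1>0$ and all $k$.

**Proof:** Choose $\sigma>0$ with $f_t(\tilde x)\le-\sigma$ on $T_1$. Let $G=\max\{\sigma,\delta^0,F(\tilde x)-\hat F\}$, and let $R\ge\beta$ bound the diameter of $S_0\cup\{\tilde x\}$. Let $\hat x$ be the solution nearest to $x^k$. Put

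$$s=\frac{\delta^k}{2G}\le\frac12,\qquad z=(1-s)\hat x+s\tilde x\in C_0 .$$

Then $F(z)-F(x^k)\le-\delta^k/2\le-s\sigma$, and $f_t(z)\le-s\sigma$ on $T_1$. Also $|z-x^k|\le R$, and by (18)

$$\mu|z-x^k|^2\le2\delta^k/m+2\mu R^2s^2\le c_1s,\qquad c_1=4G/m+\mu R^2 .$$

Let $\theta=\min\{\beta/R,\ \sigma/(2c_1)\}$. By (12), the point $x^k+\theta(z-x^k)$ lies in $Q(x^k)$. Convexity and (17) now give

$$\tau^k\le-\theta s\sigma+c_1\theta^2s\le-\frac{\theta\sigma}{4G}\,\delta^k .$$

q.e.d.

**Lemma 5:** Suppose there are $\vartheta_1\in(0,1]$ and $N\ge0$ such that, for $(x,\xi)\in D$ and $0\le\lambda\le\vartheta_1$,

$$F\bigl(x+\lambda(\xi-x)\bigr)\le(1-\lambda)F(x)+\lambda\Phi(x,\xi)+N\lambda^2, \tag{19}$$

and likewise for $f_t$ and $\varphi_t$ with $t\in T_1$. Then there is $\vartheta_2>0$ such that, whenever $\tau^k\le0$,

$$\delta^{k+1}\le\delta^k-\tfrac12|\tau^k|\min\{\vartheta_2,\ |\tau^k|/(2N)\}.$$

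For $N=0$ the minimum is read as $\vartheta_2$.

**Proof:** Let $b\ge0$ be an upper bound for $f_t(\xi)$ over $t\in T_1$ and $(x,\xi)\in D$. Put $\vartheta_2=\min\{\vartheta,\vartheta_1,\alpha/(\alpha+b)\}$. Let $\lambda$ be the minimum in the statement, and $y=x^k+\lambda(\xi^k-x^k)$.

By (12), $y\in C_0$. For $t\in T_1\setminus T^k$, convexity gives $f_t(y)\le-(1-\lambda)\alpha+\lambda b\le0$. By (19), $F(y)-F(x^k)$ and the values $f_t(y)$ with $t\in T^k$ are at most

$$\lambda\tau^k+N\lambda^2\le\lambda\tau^k/2\le0 .$$

So $y\in S$, and (14) completes the proof. q.e.d.

Lemmas 4 and 5, together with $\delta^k\le\delta^0$, give the following.

**Theorem 3:** Assume (A1), (A3) and the hypotheses of lemmas 4 and 5. Then $\delta^{k+1}\le(1-\rho\delta^k)\delta^k$ for some $\rho>0$. If $N=0$, then $\delta^{k+1}\le(1-\rho)\delta^k$ for some $\rho>0$.

The case $T_0=\emptyset$ contains theorem 3 of [1], whose hypotheses imply ours as follows.

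- Conditions (ii) and (iii) of lemma 3 in [1] give (17).
- The hypothesis of lemma 4a) in [1], with constant $M$, gives (19) with $\vartheta_1=1$ and $N=M\beta^2$.
- That of lemma 4b), with modulus $\mu'$, gives (19) with $\vartheta_1=\mu'/(M+\mu')$ and $N=0$.
- Conditions (i), (iii) and 4a), applied at a solution $\hat x$ with $d=x-\hat x$, give
$$0\le F(\hat x+\theta d)-\hat F\le\theta\bigl(F(x)-\hat F-m\mu|d|^2\bigr)+(\mu+M)\theta^2|d|^2 .$$
Dividing by $\theta$ and letting $\theta\to0$ yields (18).

We now use the construction of section 1 for the objective as well. Then no growth condition and no constraint qualification remains.

**Theorem 4:** Let $F$ and all the $f_t$ together form a family of finite type, and let $S_0$ be bounded. Take $T_0=T$, and let $R=\max\{\beta,\operatorname{diam}S_0\}$.

a) With $\Phi=F^\infty$, the iterates satisfy

$$\delta^{k+1}\le(1-\vartheta\beta/R)\,\delta^k\qquad\text{for all }k .$$

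In particular, for convex polynomials of degree at most $p$ and $\beta\ge\operatorname{diam}S_0$,

$$\delta^{k+1}\le\bigl(1-c_p\,n^{-(p-2)/(2p-2)}\bigr)\,\delta^k ,$$

where $c_p>0$ depends only on $p$.

b) In case I, let $T$ be finite and $\beta\ge\operatorname{diam}S_0$. Use the truncated approximants $F^J$ and $f_t^J$ in place of $F^\infty$ and $f_t^\infty$. Then the iterates are feasible, and

$$\delta^k\le(1-\vartheta)^k\delta^0+\Gamma\,2^{-J},$$

where $\Gamma$ depends on the problem, $x^0$ and $\beta$, but not on $k$ or $J$.

**Proof:** In both parts, (11) shows that $x^k+\vartheta(\xi^k-x^k)$ is feasible and that

$$\delta^{k+1}\le\delta^k+\vartheta\tau^k. \tag{20}$$

Let $\hat x$ solve (P).

a) The point $x^k+(\beta/R)(\hat x-x^k)$ lies in $Q(x^k)$. By (10) and convexity, $\tau^k\le-(\beta/R)\delta^k$. Insert this in (20).

b) As in [9], we separate the set $T^=$ of those $t$ for which $f_t$ vanishes identically on $S_0$. This set is used only in the proof. Since $T$ is finite and $S_0$ is convex, there are $\bar x\in S_0$ and $\sigma>0$ with $f_t(\bar x)\le-\sigma$ for all $t\notin T^=$.

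Let $\bar\Delta$ bound $\Delta_0$ for all $x\in S_0$ and all members of the family. Put

$$\varepsilon=A\bar\Delta\,2^{-J},\qquad s=\varepsilon/\sigma,\qquad\Gamma=A\bar\Delta\,(1+\delta^0/\sigma).$$

If $s\ge1$, then $\Gamma2^{-J}\ge\delta^0$ and there is nothing to prove. Otherwise let $z=(1-s)\hat x+s\bar x\in S_0$ and $d=z-x^k$.

For $t\notin T^=$, (10) gives $f_t^J(x^k,z)\le-s\sigma+\varepsilon=0$.

For $t\in T^=$, the function $f_t$ vanishes on $[x^k,z]$, so $\nabla f_t(x^k)^Td=0$ and $r(d)=0$. Then $\psi_j(d)\le r(d)=0$ for all $j$, and $d^TB_Jd=0$ by lemma 3. Hence $f_t^J(x^k,z)=0$.

Thus $z$ is admissible in (13), and by (10)

$$\tau^k\le-\delta^k+s\delta^0+\varepsilon=-\delta^k+\Gamma2^{-J}.$$

Insert this in (20) and iterate. q.e.d.

In b), the direction problem consists of $\xi\in C$ and $(|T|+1)(J+1)+1$ convex quadratic inequalities. A feasible point with error at most $\epsilon$ is reached with $J=O(\log(\Gamma/\epsilon))$ after $O(n^\gamma\log(\delta^0/\epsilon))$ iterations. The implied constants depend only on $p$ and $\kappa$.

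**Example:** The exponent $\gamma$ is sharp in two senses. Let $h(x)=\sum_i|x_i|^p$ and $C=\mathbb R^n$.

*One step of the method.* Take $T=\emptyset$, $x^0=0$ and $F(x)=h(x)-g^Tx$ with $g=(\sqrt n,1,\dots,1)$. By symmetry, all $P_j$ at $x^0$ are multiples of $I$. So $x^1$ is a nonnegative multiple of $g$.

Let $p'=p/(p-1)$. For $a,b>0$ we have $\max_{s\ge0}(as-bs^p)=c\,a^{p'}b^{-p'/p}$, with $c$ depending only on $p$. Coordinatewise this gives $\delta^0\ge cn$. Along $g$ we have $a=|g|^2\le2n$ and $b=h(g)\ge n^{p/2}$, so the decrease is at most $4c\,n^{p'/2}$. Since $1-p'/2=\gamma$,

$$\delta^1\ge(1-4n^{-\gamma})\,\delta^0 .$$

*Other piecewise quadratic approximants.* Let $\psi$ be any maximum of $J$ convex quadratic functions. Suppose that, for some $\theta>0$ and all $|d|\le2$,

$$h(\theta d)\le\theta\,\psi(d),\qquad\psi(d)\le h(d)+\tfrac12\theta^{p-1}.$$

Then $\theta\le8(J/n)^\gamma$.

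Indeed, $\psi(e_i)\ge\theta^{p-1}$ for each coordinate vector $e_i$. So one piece $\chi$ satisfies $\chi(e_i)\ge\theta^{p-1}$ on a set $I$ of $l\ge n/J$ indices. Let $d=\sum_{i\in I}(l^{-1}\pm l^{-1/2})e_i$ with independent random signs. Then $|d|\le2$ and $h(d)\le2^pl^{1-p/2}$. Expanding the convex quadratic $\chi$ gives

$$\mathbb E\,\chi(d)\ge l^{-1}\sum_{i\in I}\chi(e_i)\ge\theta^{p-1}.$$

Hence $\theta^{p-1}\le2^{p+1}(J/n)^{p/2-1}$, which implies the claim.

Theorem 1, with $x=0$ and $\beta=2$, meets these two conditions with $\theta=\vartheta$ and $O(\log n)$ pieces, because $\Delta_0=O(n)$. Among approximants with that many pieces, its value of $\vartheta$ is therefore optimal up to a logarithmic factor. Neither statement is a lower bound for arbitrary algorithms.

Theorems 2–4 extend the results of [1], which continue the rate analysis of Pironneau and Polak [10]. The later feasible methods in [8], [11], [12], [13] treat finitely many constraints under a constraint qualification. Their geometric rates require strong or uniform convexity, or a favourable Łojasiewicz exponent. Feasible directions without a constraint qualification go back to [9], which works with finitely many convex constraints and their cones of directions of constancy. We know of no earlier rate for a method of feasible directions with infinitely many nonlinear constraints and no Slater point. That condition is removed here only for families of finite type, and in case II the constants are not explicit.

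General convex polynomials are minimized over polyhedra in [14] by the ellipsoid method. The best general cutting plane bounds [15] use of order $n\log(1/\epsilon)$ evaluations of the data. For dense polynomials of fixed degree, theorem 4b) needs the equivalent of $n^\gamma$ evaluations, up to logarithmic factors, in addition to solving its quadratic subproblems.

Bounds sublinear in $n$ were known for structured objectives without nonlinear polynomial constraints. For $\ell_p$-regression, the exponent $\gamma$ occurs in [16], in terms of the number of rows, and acceleration gives the smaller exponent $(p-2)/(3p-2)$ in terms of the dimension [17]. Ellipsoids of Lewis type for sums of squares of positive semidefinite quadratic forms are constructed in [18].
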